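\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\then}{\triangleright}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title[Nearly Equi-Isoclinic Fusion Frames]{Nearly Equi-Isoclinic Fusion Frames beyond the Lemmens--Seidel Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An equi-isoclinic family in $\CC^N$ has at most $N^2$ members. We show that an arbitrarily small tolerance raises this number to $\exp(N^c)$, even for subspaces of proportional dimension. Given an integer $d\ge2$ and numbers $0<\rho<1/d\le\lambda<1$, we construct that many subspaces of dimension $\lfloor\rho N\rfloor$ such that \emph{every} principal angle between every two of them has squared cosine close to $\lambda$. For $\lambda=1/d$ the threshold $1/d$ for $\rho$ is sharp. The construction can be made deterministic.
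\end{abstract}

\maketitle

\section{Introduction}

A family of $r$-dimensional subspaces of $\CC^N$ is \emph{equi-isoclinic} if all principal angles between all pairs of its members have the same squared cosine $\lambda$. Tight fusion frames of this kind are optimal Grassmannian packings \cite{DHST} and have the least possible block coherence \cite{CTX}. They are also scarce. The bound of Lemmens and Seidel \cite{LS}, in its complex form \cite{DHST}, allows at most $N^2-r^2+1$ subspaces. When $N=2r$, Radon--Hurwitz theory allows only $O(\log N)$, see \cite{LS,H,FGI}. More recent bounds and constructions appear in \cite{IO,FIJM}.

Bodmann, Cahill and Casazza \cite{BCC} proposed to relax the condition. They call a family \emph{$\epsilon$-nearly equi-isoclinic} if all the squared cosines lie within $\epsilon^2$ of $\lambda$, and they obtain examples from frames with the restricted isometry property. These examples have $\lambda=0$: they qualify because the tolerance exceeds the squared cosines themselves. This leaves open whether anything is gained when the tolerance is small compared to $\lambda$ and to $r/N$.

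The usual sources of large families do not answer this question. For random subspaces the \emph{sum} of the squared cosines concentrates \cite{B}, but the individual values spread over an interval reaching down to zero. Adding a common component to nearly orthogonal subspaces does give exponentially many nearly equi-isoclinic ones, but it requires $r/N\to0$ as $\epsilon\to0$. The Kronecker constructions in \cite{CTX} have at most $(N/r)^2$ members. The closest result known to us is due to Chao, Reichardt, Sutherland and Vidick \cite{CRSV}. They combine Clifford algebras with the Johnson--Lindenstrauss lemma, and their method gives $N^{c(\epsilon)}$ nearly equi-isoclinic subspaces with $r=N/2$ and $\lambda=1/2$. To our knowledge, no fixed $r/N>0$ and $\lambda<1$ were known to admit superpolynomial families for every $\epsilon$.

We prove that such families exist, all the way up to the largest conceivable ratio $r/N$. Let $d\ge2$ be an integer and let $1/d\le\lambda\le1$. Our main result, Theorem \ref{main}, provides $K$ subspaces of dimension $r$ in $\CC^N$ which are $\epsilon$-nearly equi-isoclinic with parameter $\lambda$, as soon as
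\[
N\ \ge\ (d+\epsilon)\,r+(\log K)^{C(d,\epsilon)}.
\]
For $\lambda=1/d$ the Welch bound shows that the coefficient $d$ cannot be lowered. Thus, for small $\epsilon$, the largest family has bounded size above the ratio $r/N=1/d$ and has size $\exp(N^{\Theta(1)})$ below it.

The proof distributes a fixed number of exactly equi-isoclinic subspaces, which serve as labels, among $K$ indices. An ordinary assignment would give many indices the same label. In Section \ref{S3} we use operator-valued assignments, for which labels almost never collide. However, each index remains unlabeled on a small subspace of its own. Since a single exceptional principal angle destroys the isoclinic property, these subspaces are the main obstacle. In Section \ref{S4} we move all of them into one small region that does not depend on the index. In Section \ref{S5} we deform the geometry near that region, keeping all angles fixed, into a configuration that needs no labels. Section \ref{S6} removes the randomness and gives an application to the overlapping qubits of \cite{CRSV}.

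\section{Fusion Frames and Principal Angles}

All Hilbert spaces are complex and finite-dimensional, projections are orthogonal, and logarithms are natural. Constants denoted by $C$ or implied by $O(\cdot)$ are absolute unless their arguments are displayed. For operators, $O(\cdot)$ refers to the operator norm.

Subspaces $W_1,\ldots,W_K$ of $\CC^N$ with projections $P_1,\ldots,P_K$ form a \emph{fusion frame} with unit weights if $S=\sum_iP_i$ is invertible. It is \emph{tight} if $S$ is a multiple of $I$. Suppose that $W_i$ is the range of an isometry $V_i:\CC^r\to\CC^N$. Then the singular values of $V_i^*V_j$ are the cosines of the \emph{principal angles} between $W_i$ and $W_j$.

\begin{definition}[\cite{BCC}]
The subspaces are $\epsilon$-nearly equi-isoclinic with parameter $\lambda$ if
\[
(\lambda-\epsilon^2)P_j\le P_jP_iP_j\le(\lambda+\epsilon^2)P_j\qquad\text{for all }i\ne j.
\]
Equivalently, $\|(V_i^*V_j)^*(V_i^*V_j)-\lambda I\|\le\epsilon^2$ for all $i\ne j$.
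\end{definition}

We record the Welch bound in a form that also measures tightness.

\begin{proposition}\label{welch}
If $K$ subspaces of dimension $r$ in $\CC^N$ are $\epsilon$-nearly equi-isoclinic with parameter $\lambda$, then
\[
0\le\frac1N\Big\|\frac{N}{Kr}S-I\Big\|_{HS}^2\le\frac Nr\Big(\lambda+\epsilon^2+\frac1K\Big)-1.
\]
In particular, $r/N\le\lambda+\epsilon^2+1/K$.
\end{proposition}

\begin{proof}
Expand the square, using $\tr S=Kr$ and $\tr S^2\le Kr+K^2r(\lambda+\epsilon^2)$.
\end{proof}

We will need two standard facts. The first is our only use of randomness.

\begin{lemma}\label{orth}
Let $0<\delta<1$ and $K\ge8$. Put $L=L(\delta)=\lceil80/\delta^2\rceil$ and $n_0=\lceil\log K\rceil$. For every $n\ge n_0$ there are isometries $Y_1,\ldots,Y_K:\CC^n\to\CC^{Ln}$ with $\|Y_i^*Y_j\|\le\delta$ for $i\ne j$.
\end{lemma}

\begin{proof}
Choose the $Y_i$ independently and uniformly. For unit vectors $\xi,\eta$ and $i\ne j$, the probability that $|\langle Y_i\xi,Y_j\eta\rangle|>\delta/2$ is $(1-\delta^2/4)^{Ln-1}\le e^{-19n}$. The unit sphere of $\CC^n$ has a $\frac14$-net with at most $9^{2n}$ points, and $\|Y_i^*Y_j\|$ is at most twice the maximum over pairs of points of the net. So the probability of failure is at most $K^29^{4n}e^{-19n}<1$.
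\end{proof}

\begin{lemma}\label{extend}
Let $\cG$ be a subspace of $\cK$ and let $J:\cG\to\cK$ be an isometry with $\|J\xi-\xi\|\le\delta\|\xi\|$ for all $\xi\in\cG$. Then $J$ extends to a unitary $A$ on $\cK$ with $\|A-I\|\le4\delta$.
\end{lemma}

\begin{proof}
If $\delta\ge1/2$, any unitary extension will do. Otherwise let $P,P'$ be the projections onto $\cG$ and $J\cG$, and put $T=JP+(I-P')(I-P)$. Since $\|(I-P)P'\|\le\delta$, the operator $T-I=(J-I)P-P'(I-P)$ has norm at most $2\delta<1$. Moreover $T^*T$ is the identity on $\cG$. So $A=T|T|^{-1}$ extends $J$, and $\|A-T\|=\|I-|T|\|\le2\delta$.
\end{proof}

\section{Compatible Labelings}\label{S3}

\begin{definition}
A \emph{labeling} of a Hilbert space $H$ by a finite set $\Lambda$ is a family $Q=\{Q_c\}_{c\in\Lambda}$ of mutually orthogonal projections. Its \emph{blank} is the projection $Z=I-\sum_{c\in\Lambda}Q_c$. We also write $Q_\emptyset=Z$. An operator is \emph{controlled by $Q$} if it has the form
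\[
\sum_{c\in\Lambda\cup\{\emptyset\}}Q_c\otimes x_c,
\]
where the $x_c$ are contractions on an auxiliary Hilbert space.
\end{definition}

\begin{definition}\label{compat}
Two labelings $Q,Q'$ of $H$ by $\Lambda$, with blanks $Z,Z'$, are \emph{$\delta$-compatible} if there is a unitary $U$ with $\|U-I\|\le\delta$ such that $\hat Q_c=UQ'_cU^*$ and $\hat Z=UZ'U^*$ satisfy:
\begin{enumerate}
\item[(i)] $Q_c$ commutes with $\hat Q_{c'}$ for all $c,c'\in\Lambda$;
\item[(ii)] $Q_c\hat Q_c=0$ for all $c\in\Lambda$;
\item[(iii)] $U$ is the identity on the \emph{joint blank space} $\cD=\ran(Z\hat Z)$.
\end{enumerate}
\end{definition}

Condition (iii) implies $\cD\subset\ran Z\cap\ran Z'$. Hence $\cD$ reduces $U$ and both labelings. The simplest compatible pairs have a single label.

\begin{lemma}\label{single}
Projections $F,F'$ of equal rank with $\|FF'\|\le\delta<1$ are $2\delta$-compatible as labelings with one label. The joint blank space is $\ker F\cap\ker F'$.
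\end{lemma}

\begin{proof}
Corresponding principal vectors $\varphi_k\in\ran F$ and $\psi_k\in\ran F'$ span mutually orthogonal planes. In the $k$-th plane, let $U$ rotate $\psi_k$ to a vector orthogonal to $\varphi_k$. The angle needed is at most $\arcsin\delta\le2\delta$. Let $U$ be the identity on the orthogonal complement of the planes.
\end{proof}

Let $Q$ be a labeling of $H_1$ by $\Lambda_1$, with blank $Z$, and let $R$ be a labeling of $H_2$ by $\Lambda_2$. We define the labeling $Q\then R$ of $H_1\otimes H_2$ by the disjoint union $\Lambda_1\sqcup\Lambda_2$ to consist of
\[
Q_c\otimes I\quad(c\in\Lambda_1),\qquad Z\otimes R_c\quad(c\in\Lambda_2).
\]
So the second factor is consulted only if the first gives no label, much as in hashing with open addressing. The blank of $Q\then R$ is the tensor product of the two blanks. We write $Q^{\then m}$ for the $m$-fold product of $Q$ with itself. The purpose of condition (iii) is that errors do not add up in such products.

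\begin{lemma}\label{product}
If $Q,Q'$ are $\delta$-compatible and $R,R'$ are $\delta$-compatible, then $Q\then R$ and $Q'\then R'$ are $\delta$-compatible.
\end{lemma}

\begin{proof}
Let $U_1,\cD_1$ and $U_2,\cD_2$ be the unitaries and joint blank spaces of the two pairs. Define
\[
U=I\otimes U_2\ \text{ on }\cD_1\otimes H_2,\qquad U=U_1\otimes I\ \text{ on }\cD_1^\perp\otimes H_2.
\]
Then $\|U-I\|\le\delta$, and both summands reduce both product labelings.

On $\cD_1\otimes H_2$ the projections with labels in $\Lambda_1$ vanish, and the others are $I\otimes R_c$ and $I\otimes R'_c$. So (i)--(iii) hold there, with joint blank space $\cD_1\otimes\cD_2$.

On $\cD_1^\perp\otimes H_2$, conjugation by $U$ turns $Q'\then R'$ into $\hat Q\then R'$. As $Z\hat Z=0$ on $\cD_1^\perp$, we have
\[
(Z\otimes R_c)(\hat Z\otimes R'_{c'})=0\qquad\text{for all }c,c'\in\Lambda_2\cup\{\emptyset\}.
\]
In particular the joint blank space is zero on this summand. The remaining cases of (i) and (ii) follow from the same properties of $Q$ and $\hat Q$.
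\end{proof}

Condition (iii) can be recovered from a dimension count.

\begin{lemma}\label{count}
Suppose a unitary $U_1$ with $\|U_1-I\|\le\delta\le1/4$ satisfies {\rm(i)} and {\rm(ii)} for the pair $Q,Q'$, and that
\[
\dim(\ran Z\cap\ran Z')\ge\rank(Z\hat Z).
\]
Then $Q,Q'$ are $85\delta$-compatible.
\end{lemma}

\begin{proof}
Put $\cG=\ran Z\cap\ran Z'$ and $\cD=\ran(Z\hat Z)$. For $\xi\in\cG$,
\[
\|Z\hat Z\xi-\xi\|=\|Z(\hat Z-Z')\xi\|\le2\delta\|\xi\|.
\]
So $Z\hat Z$ maps $\cG$ injectively into $\cD$, and by hypothesis onto $\cD$. The polar part $J:\cG\to\cD$ of this map satisfies $\|J\xi-\xi\|\le4\delta\|\xi\|$. Extend $J$ by Lemma \ref{extend} to a unitary on $\ran Z$, and then by the identity to a unitary $A$ on $H$. We have $\|A-I\|\le16\delta$, and $A$ commutes with every $Q_c$. Therefore $U_2=A^*U_1$ satisfies (i) and (ii), its joint blank space is $A^*\cD=\cG$, and $\|U_2-I\|\le17\delta$.

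Both $\cG$ and $U_2^*\cG$ lie in $\ran Z'$. In the same way, extend $U_2^*|_{\cG}$ to a unitary $A'$ which is the identity on $\ker Z'$ and satisfies $\|A'-I\|\le68\delta$. It commutes with every $Q'_c$. So $U=U_2A'$ conjugates $Q'$ to the same labeling as $U_2$ does, and $U$ is the identity on $\cG$.
\end{proof}

\section{Confining the Blanks}\label{S4}

Lemmas \ref{orth}, \ref{single} and \ref{product} already give many compatible labelings whose blanks have small relative rank. This is not enough for our purpose, because the blanks vary with the index and together may span the whole space. We now arrange that one cutoff operator $\Omega$, which is the identity on most of the space, almost annihilates every blank.

\begin{theorem}\label{confine}
Let $0<\delta,\beta\le1/2$ and $K\ge8$. There are a Hilbert space $\cH$, labelings $Q^1,\ldots,Q^K$ of $\cH$ by a common set of $M$ labels, with blanks $Z_1,\ldots,Z_K$, and an operator $0\le\Omega\le I$ such that:
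\begin{enumerate}
\item[(a)] $Q^i$ and $Q^j$ are $\delta$-compatible for $i\ne j$;
\item[(b)] $\|\Omega Z_i\|\le\delta$ for all $i$;
\item[(c)] $\|[\Omega\otimes I,X]\|\le\delta$ whenever $X$ is controlled by some $Q^i$;
\item[(d)] $\rank(I-\Omega)\le\beta\dim\cH$.
\end{enumerate}
Moreover, $M\le C\delta^{-6}\log\frac1{\delta\beta}$ and $\dim\cH\le(C\delta^{-2}\log K)^M$.
\end{theorem}

The proof rests on the following operation. Let $Q$ be a labeling of $H$ by $\Lambda$, with blank $Z$. Let $w$ be an isometry from $\ran Z$ into another space $E$. Extend $w$ by zero to an operator on $H\oplus E$, so that $w^*w=Z$, and let $\Pi$ be the projection onto $E$.

We add a new label $*$ with projection $ww^*$ and obtain a labeling $Q^+$ of $H\oplus E$. Its blank is $Z^+=Z+\Pi-ww^*$. For $0<\theta<\pi/2$ put
\[
R=\exp\big(\theta(w-w^*)\big),\qquad\tilde Q=RQ^+R^*.
\]
For each $\xi\in\ran Z$, the unitary $R$ rotates $\xi$ towards $w\xi$ by the angle $\theta$. It is the identity on the orthogonal complement of $\ran Z\oplus\ran w$. In particular $\tilde Q_c=Q_c$ for $c\in\Lambda$. We call $\tilde Q$ the \emph{tilt} of $Q$ along $w$. Tilting gives every blank vector a small component in $E$, and the next lemma shows that it preserves compatibility.

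\begin{lemma}\label{tilt}
Let $\theta\le1/16$. Suppose $Q,Q'$ are $\theta$-compatible, their blanks $Z,Z'$ have equal rank, and the isometries $w,w'$ from $\ran Z,\ran Z'$ into $E$ satisfy $\|w^*w'\|\le\theta$. Then the tilts $\tilde Q,\tilde Q'$ by the angle $\theta$ are $340\theta$-compatible.
\end{lemma}

\begin{proof}
Let $\cD\subset H$ be the joint blank space of $Q,Q'$. Apply Lemma \ref{single} on $E$ and take a direct sum. This shows that $Q^+$ and $(Q')^+$ are $2\theta$-compatible, with a unitary $U_0$ and joint blank space
\[
\cD_0=\cD\oplus\big(E\ominus(\ran w+\ran w')\big).
\]
Since $\ran w\cap\ran w'=\{0\}$, the codimension of $\cD_0$ in $H\oplus E$ is
\[
\kappa=\dim(H\ominus\cD)+\rank Z+\rank Z'.
\]
The unitary $U_1=RU_0(R')^*$ satisfies (i) and (ii) for $\tilde Q,\tilde Q'$. Its joint blank space is $R\cD_0$, and $\|U_1-I\|\le4\theta$.

The orthogonal complement of $\ran\tilde Z\cap\ran\tilde Z'$ is spanned by the ranges of $Q_c,Q'_c$ for $c\in\Lambda$, which lie in $H\ominus\cD$, together with the ranges of $\tilde Q_*$ and $\tilde Q'_*$. So its dimension is at most $\kappa$, and Lemma \ref{count} applies.
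\end{proof}

In a high power of the tilt, blank vectors have many tensor factors in $E$. On the other hand, controlled operators change the number of such factors by much less. Below, a subscript $b$ indicates that an operator acts on the $b$-th factor.

\begin{lemma}\label{number}
Let $B\ge1$ and $\alpha=\sqrt B\sin\theta$. On $(H\oplus E)^{\otimes B}$ put $\cN=\sum_{b=1}^B\Pi_b$.
\begin{enumerate}
\item If $\Pi_{\rm low}$ is the spectral projection of $\cN$ for $[0,\alpha^2/2]$, then $\|\Pi_{\rm low}\tilde Z^{\otimes B}\|\le2/\alpha$.
\item If $X$ is controlled by $\tilde Q^{\then B}$, then $\|[\cN\otimes I,X]\|\le4\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have
\[
\ran\tilde Z=\{\cos\theta\,\xi+\sin\theta\,w\xi:\xi\in\ran Z\}\oplus(E\ominus\ran w).
\]
The compression of $\Pi$ to this space is $\sin^2\theta\,I\oplus I$. Write $\Pi_{\rm low}$ as a sum of tensor products of the projections $\Pi$ and $I-\Pi$, and compress each factor. It follows that each eigenvalue of the compression of $\Pi_{\rm low}$ to $\ran\tilde Z^{\otimes B}$ is the probability of at most $\alpha^2/2$ successes in $B$ independent trials, whose success probabilities are $\sin^2\theta$ or $1$. This is largest when all of them are $\sin^2\theta$. In that case the mean is $\alpha^2$ and the variance is at most $\alpha^2$, so Chebyshev's inequality gives the bound $4/\alpha^2$.

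(2) We suppress the auxiliary identity. With $D=R^{\otimes B}$ we have $X=DX_0D^*$, where $X_0$ is controlled by $(Q^+)^{\then B}$. So we must estimate $[D^*\cN D,X_0]$. A computation in each plane of rotation gives
\[
R^*\Pi R=\Pi+\sin^2\theta\,(Z-ww^*)+\sin\theta\cos\theta\,(w+w^*).
\]
The operators $\Pi$, $Z$ and $ww^*$ commute with all projections of $Q^+$. Hence
\[
[D^*\cN D,X_0]=\sin\theta\cos\theta\sum_{b=1}^B[w_b+w_b^*,X_0].
\]
Let $J_b=(Z^+)^{\otimes(b-1)}\otimes I$ be the projection onto the vectors that receive no label from the first $b-1$ factors. It commutes with $X_0$ and with $w_b$. The operator $(I-J_b)X_0$ acts trivially on the $b$-th factor, so it commutes with $w_b$ and $w_b^*$. Therefore the sum above equals $[T+T^*,X_0]$, where $T=\sum_bJ_bw_b$.

The range of $J_bw_b$ lies in the range of $(Z^+)^{\otimes(b-1)}\otimes ww^*\otimes I$. These projections belong to distinct labels, so they are mutually orthogonal. Thus $T^*T\le BI$ and $\|[T+T^*,X_0]\|\le4\sqrt B$.
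\end{proof}

\begin{proof}[Proof of Theorem \ref{confine}]
Fix a smooth function $\chi:\RR\to[0,1]$ supported in $[-\frac12,\frac12]$ with $\chi(0)=1$. Write $\chi(u)=\int g(s)e^{isu}\,ds$ and put $C_\chi=\int|s\,g(s)|\,ds$. Set
\[
\theta=\frac{\delta}{340+4C_\chi},\quad L=L(\theta),\quad B=\Big\lceil\frac1{(\theta\sin\theta)^2}\Big\rceil,\quad m=\Big\lceil L\log\frac{LB}\beta\Big\rceil.
\]
Then $\alpha=\sqrt B\sin\theta\ge1/\theta$.

Lemma \ref{orth} gives projections $F_1,\ldots,F_K$ of rank $n_0$ on $\CC^{Ln_0}$ with $\|F_iF_j\|\le\theta$ for $i\neq j$; we apply it with $\theta/2$ in place of $\theta$, and from now on take $L=L(\theta/2)$ in the definitions above, so that in fact $\|F_iF_j\|\le\theta/2$. By Lemmas \ref{single} and \ref{product}, the labelings $F_i^{\then m}$ of $H=(\CC^{Ln_0})^{\otimes m}$ are pairwise $\theta$-compatible. Their blanks have rank $z=((L-1)n_0)^m\ge n_0$.

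A second use of Lemma \ref{orth} gives isometries $w_i$ from the ranges of these blanks into $E=\CC^{Lz}$, with $\|w_i^*w_j\|\le\theta$ for $i\ne j$. By the choice of $m$,
\begin{equation}\label{small}
\frac{\dim E}{\dim H}=L\Big(1-\frac1L\Big)^m\le\frac\beta B.
\end{equation}
Let $\tilde Q^i$ be the tilt of $F_i^{\then m}$ along $w_i$ by the angle $\theta$, and define
\[
\cH=(H\oplus E)^{\otimes B},\qquad Q^i=(\tilde Q^i)^{\then B},\qquad\Omega=\chi(\cN/\alpha^2).
\]

Property (a) follows from Lemmas \ref{tilt} and \ref{product}. Since $\Omega=\Omega\Pi_{\rm low}$, Lemma \ref{number}(1) gives $\|\Omega Z_i\|\le2\theta$, which proves (b). For self-adjoint $A$ we have
\begin{equation}\label{duhamel}
\|[e^{isA},X]\|\le|s|\,\|[A,X]\|.
\end{equation}
So Lemma \ref{number}(2) gives $\|[\Omega\otimes I,X]\|\le4C_\chi/\alpha\le\delta$, which is (c). Finally $\Omega$ is the identity on $H^{\otimes B}$. By \eqref{small} this subspace has dimension at least $(1-\beta/B)^B\dim\cH\ge(1-\beta)\dim\cH$, which is (d).

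There are $M=B(m+1)$ labels, and $\dim\cH\le(2(Ln_0)^m)^B\le(Ln_0)^M$. This gives the stated bounds.
\end{proof}

\section{Nearly Equi-Isoclinic Fusion Frames}\label{S5}

We can now state the main result.

\begin{theorem}\label{main}
For every integer $d\ge2$ and every $0<\epsilon<1$ there is a constant $C(d,\epsilon)$, bounded by a polynomial in $d/\epsilon$, with the following property. Let $1/d\le\lambda\le1$, $K\ge8$, $r\ge1$ and
\[
N\ge(d+\epsilon)r+(\log K)^{C(d,\epsilon)}.
\]
Then $\CC^N$ contains $K$ subspaces of dimension $r$ which are $\epsilon$-nearly equi-isoclinic with parameter $\lambda$.
\end{theorem}

For the proof we need exact configurations to attach to the labels. They come from Pauli matrices, as do the related constructions in \cite{FGI,FKN}.

\begin{lemma}\label{pauli}
For all $M$ and $d$ there are unitaries $\gamma_{c,t}$, $1\le c\le M$, $1\le t\le d$, on a space $\cH_0$ of dimension $2^{Md}$ such that $\gamma_{c,1}=I$ and, whenever $c\ne c'$, the unitaries $\tau_t=\gamma_{c,t}^*\gamma_{c',t}$ satisfy
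\[
\tau_s^*\tau_t+\tau_t^*\tau_s=0\qquad(s\ne t).
\]
\end{lemma}

\begin{proof}
Given a graph with ordered vertices, assign one copy of $\CC^2$ to each vertex. With the Pauli matrices $\sigma^x,\sigma^z$, put $g_v=\sigma^x_v\prod_{u<v,\,u\sim v}\sigma^z_u$. These self-adjoint unitaries anticommute for adjacent vertices and commute otherwise.

Take as vertices the pairs $(c,t)$, and join $(c,s)$ to $(c',t)$ when $(c-c')(s-t)>0$. Put $\gamma_{c,t}=g_{c,t}g_{c,1}$. Then
\[
\tau_s^*\tau_t=g_{c',1}\,\big(g_{c',s}\,g_{c,s}\,g_{c,t}\,g_{c',t}\big)\,g_{c',1}.
\]
Exactly one pair among the four middle factors anticommutes. Reversing their order therefore changes the sign, so $\tau_s^*\tau_t$ is skew-adjoint.
\end{proof}

The lemma implies that $\sum_ta_t\tau_t$ is $(\sum_ta_t^2)^{1/2}$ times a unitary, for all real $a_t$. We will move the weights $a_t$ along the sphere $\sum_ta_t^2=\lambda$. At one end of the path $\sum_ta_t=1$, and no additional dimensions are needed. At the other end only $a_1$ is nonzero, and the labels play no role. The position on the path is determined by $\Omega$. Interpolating along an almost central operator in this way goes back to Berg \cite{Be}.

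\begin{proof}[Proof of Theorem \ref{main}]
Let $\delta=c_0\epsilon^4/d^2$, where $c_0>0$ is a small absolute constant. Put $L=L(\delta)$ and $\beta=\epsilon/L$. Take $\cH$, $Q^i$, $Z_i$, $\Omega$ and $M$ from Theorem \ref{confine}. Take $\cH_0$ and $\gamma_{c,t}$ from Lemma \ref{pauli}, and set $\gamma_{\emptyset,t}=I$.

\emph{The domain.} Let $r_0=\dim(\cH\otimes\cH_0)$ and write $r=qr_0+r_1$ with $0\le r_1<r_0$. The space
\[
\cK=(\cH\otimes\cH_0\otimes\CC^q)\oplus\CC^{r_1}
\]
has dimension $r$. On it define the unitaries
\[
\Gamma_{i,t}=\Big(\sum_{c\in\{1,\ldots,M,\emptyset\}}Q^i_c\otimes\gamma_{c,t}\otimes I\Big)\oplus I.
\]
We regard $\Omega$ as the operator $(\Omega\otimes I)\oplus0$ on $\cK$, and $Z_i$ as $(Z_i\otimes I)\oplus I$. Then
\begin{equation}\label{facts}
\|Z_i\Omega\|\le\delta,\qquad\|[\Omega,\Gamma_{i,t}]\|\le\delta,\qquad\rank(I-\Omega)\le\lfloor\beta r\rfloor+r_0.
\end{equation}

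\emph{The weights.} Let $h(\phi)=\sqrt\lambda\,(\cos\phi+\sqrt{d-1}\,\sin\phi)$. We have $h(0)\le1$, and the maximum of $h$ on $[0,\pi/2]$ is $\sqrt{\lambda d}\ge1$. Let $\phi_0$ be the least point of $[0,\pi/2]$ with $h(\phi_0)=1$. Define
\[
A_1=\sqrt\lambda\,\cos(\phi_0\Omega),\qquad A_2=\cdots=A_d=\sqrt{\frac\lambda{d-1}}\,\sin(\phi_0\Omega),
\]
and $A_0=I-h(\phi_0\Omega)$. These are commuting positive operators with
\begin{equation}\label{weights}
\sum_{t=0}^dA_t=I,\qquad\sum_{t=1}^dA_t^2=\lambda I.
\end{equation}
For $t\ge2$ the operator $A_t$ is $\Omega$ times an operator of norm at most $\pi/2$. So by \eqref{facts},
\begin{equation}\label{kill}
\|Z_iA_t\|\le2\delta\qquad(2\le t\le d).
\end{equation}

\emph{The subspaces.} The operator $A_0$ vanishes on $\ker(I-\Omega)$. Its rank is therefore at most $n=\lfloor\beta r\rfloor+r_0+n_0$. By Lemma \ref{orth} there are isometries $G_i:\ran A_0\to\CC^{Ln}$ with $\|G_i^*G_j\|\le\delta$ for $i\ne j$. Define $V_i:\cK\to\cK^d\oplus\CC^{Ln}$ by
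\[
V_i\xi=\big(\Gamma_{i,1}A_1^{1/2}\xi,\ \ldots,\ \Gamma_{i,d}A_d^{1/2}\xi,\ G_iA_0^{1/2}\xi\big).
\]
By \eqref{weights} each $V_i$ is an isometry. Let $W_i$ be its range.

The ambient dimension is $dr+Ln\le(d+\epsilon)r+L(r_0+n_0)$. Here $r_0\le(2^dC\delta^{-2}\log K)^M$, and $M$ and $L$ are bounded by polynomials in $d/\epsilon$. Since $\log K\ge2$, we obtain $L(r_0+n_0)\le(\log K)^{C(d,\epsilon)}$ with $C(d,\epsilon)$ as claimed. So we may regard the $W_i$ as subspaces of $\CC^N$.

\emph{The angles.} Fix $i\ne j$ and put $T_t=\Gamma_{i,t}^*\Gamma_{j,t}$. By \eqref{duhamel} and \eqref{facts},
\begin{equation}\label{comm}
[A_s,T_t]=O(\delta)\qquad(1\le s,t\le d).
\end{equation}
Positive operators satisfy $\|A^{1/2}-(A')^{1/2}\|\le\|A-A'\|^{1/2}$. Applied to $A_t$ and $T_tA_tT_t^*$, this gives $[A_t^{1/2},T_t]=O(\sqrt\delta)$. Hence
\[
V_i^*V_j=\sum_{t=1}^dA_t^{1/2}T_tA_t^{1/2}+A_0^{1/2}G_i^*G_jA_0^{1/2}=\sum_{t=1}^dT_tA_t+O(d\sqrt\delta).
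\]

Let $U$ be the unitary of Definition \ref{compat} for $Q^i,Q^j$, acting on $\cK$ as $(U\otimes I)\oplus I$. Put
\[
\hat Z_j=UZ_jU^*,\qquad\hat T_t=\Gamma_{i,t}^*\,U\Gamma_{j,t}U^*,\qquad X=\sum_{t=1}^d\hat T_tA_t.
\]
The unitary $\hat T_t$ is within $2\delta$ of $T_t$. So \eqref{comm} also holds for $\hat T_t$, and
\begin{equation}\label{close}
V_i^*V_j=X+O(d\sqrt\delta).
\end{equation}
By \eqref{weights} and \eqref{comm},
\begin{equation}\label{square}
X^*X=\lambda I+\sum_{1\le s<t\le d}A_s\,C_{st}\,A_t+O(d^2\delta),\qquad C_{st}=\hat T_s^*\hat T_t+\hat T_t^*\hat T_s.
\end{equation}
On the first summand of $\cK$ we have
\[
\hat T_t=\sum_{c,c'}Q^i_c\hat Q^j_{c'}\otimes\gamma_{c,t}^*\gamma_{c',t}\otimes I.
\]
The operators $Q^i_c\hat Q^j_{c'}$ are mutually orthogonal projections, and they vanish when $c=c'\ne\emptyset$. By Lemma \ref{pauli}, $C_{st}$ is therefore zero on the range of $(I-Z_i)(I-\hat Z_j)$. That is,
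\[
C_{st}=C_{st}\big(Z_i+(I-Z_i)\hat Z_j\big).
\]
Every term of the sum in \eqref{square} has $t\ge2$. So \eqref{kill} and $\|\hat Z_j-Z_j\|\le2\delta$ give $C_{st}A_t=O(\delta)$. Thus $X^*X=\lambda I+O(d^2\delta)$. Together with \eqref{close} and $d\sqrt\delta\le1$, this yields
\[
(V_i^*V_j)^*(V_i^*V_j)=\lambda I+O(d\sqrt\delta)=\lambda I+O(\sqrt{c_0}\,\epsilon^2).
\]
For small enough $c_0$ the error is at most $\epsilon^2$.
\end{proof}

Viewing $\CC^N$ as $\RR^{2N}$ doubles $r$ and $N$ and repeats each principal angle twice. So the theorem also gives real families with the same ratio $r/N$.

\begin{corollary}\label{threshold}
Let $d\ge2$ be an integer, $\lambda\ge1/d$, $\epsilon>0$, $\lambda+\epsilon^2<1$ and $0<\rho<1$. Let $K(N)$ be the largest number of subspaces of dimension $\lfloor\rho N\rfloor$ in $\CC^N$ which are $\epsilon$-nearly equi-isoclinic with parameter $\lambda$.
\begin{enumerate}
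\item If $\rho>\lambda+\epsilon^2$, then $K(N)$ stays bounded as $N\to\infty$.
\item If $\rho<1/d$, there are $c_1,c_2>0$, independent of $N$, such that
\[
\exp(N^{c_1})\le K(N)\le\exp(c_2N)
\]
for all large $N$. The lower bound is attained by fusion frames.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) follows from Proposition \ref{welch}. For the upper bound in (2), choose a unit vector in each subspace. Their inner products have modulus at most $(\lambda+\epsilon^2)^{1/2}<1$, so a volume comparison applies.

For the lower bound choose $0<\epsilon'<\epsilon$ with $(d+\epsilon')\rho<1$, and $c_1<1/C(d,\epsilon')$. Theorem \ref{main} applies with $\epsilon'$ and $K=\lceil\exp(N^{c_1})\rceil$ for large $N$. Since $K\lfloor\rho N\rfloor\ge N$, an arbitrarily small generic perturbation makes the subspaces span $\CC^N$. They remain $\epsilon$-nearly equi-isoclinic.
\end{proof}

For $\lambda=1/d$, with $\epsilon$ small and $\rho$ close to $1/d$, Proposition \ref{welch} shows that these fusion frames are as close to tight as we wish in the normalized Hilbert--Schmidt norm.

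\section{Deterministic Constructions and Overlapping Qubits}\label{S6}

The only non-constructive step above was Lemma \ref{orth}. Here is a replacement. It combines unbiased bases with hashing, following an idea of Indyk \cite{I}, and uses the Clifford construction of \cite{CRSV} as an inner code.

\begin{proposition}\label{explicit}
The conclusion of Lemma \ref{orth} holds for explicit isometries, with some $L$ depending only on $\delta$ and some $n_0\le(\log K)^{C(\delta)}$.
\end{proposition}

\begin{proof}
Let $D=\lceil3/\delta\rceil$ and $k=\lceil\log K\rceil$. Choose a prime $p$ with $(Dk)^2\le p\le2(Dk)^2$, and put $\ell=\lceil8\log p\rceil$. A vector in $\{\pm1\}^\ell$ has inner product greater than $\ell/2$ with at most a fraction $e^{-\ell/8}\le1/p$ of all such vectors. So a greedy search finds $u_a\in\{\pm1\}^\ell$, $a\in\FF_p$, with $\langle u_a,u_b\rangle\le\ell/2$ for $a\ne b$.

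Let $g_1,\ldots,g_\ell$ be anticommuting self-adjoint unitaries on $\CC^{2^\ell}$. The projections $E_a=\frac12\big(I+\ell^{-1/2}\sum_vu_a(v)g_v\big)$ have rank $2^{\ell-1}$ and satisfy
\[
E_aE_bE_a=\tfrac12\big(1+\langle u_a,u_b\rangle/\ell\big)E_a\le\tfrac34E_a\qquad(a\ne b).
\]
Choose the least $\nu$ with $(3/4)^{\nu/2}\le1/D$, and let $J_a$ be an isometry onto the range of $E_a^{\otimes\nu}$. Then $\|J_a^*J_b\|\le1/D$ for $a\ne b$.

For $1\le z\le D$ and $y\in\FF_p$ let $\varphi_{z,y}(x)=p^{-1/2}e^{2\pi i(zx^2+yx)/p}$. For each $z$ these vectors form an orthonormal basis of $\CC^p$, and vectors from different bases have inner products of modulus $p^{-1/2}$. There are $p^k\ge K$ polynomials $f$ over $\FF_p$ of degree less than $k$. To each we assign the isometry
\[
Y_f=D^{-1/2}\sum_{z,y}e_{z,y}\,\varphi_{z,y}^*\otimes J_{f(y)},
\]
where $\{e_{z,y}\}$ is the standard basis of $\CC^{Dp}$. For $f\ne f'$,
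\[
Y_f^*Y_{f'}=\frac1D\sum_{z,y}\varphi_{z,y}\varphi_{z,y}^*\otimes J_{f(y)}^*J_{f'(y)}.
\]
The terms with $f(y)\ne f'(y)$ contribute an operator of norm at most $1/D$. The other terms involve at most $Dk$ of the vectors $\varphi_{z,y}$, whose Gram matrix has norm at most $1+Dk/\sqrt p\le2$. So $\|Y_f^*Y_{f'}\|\le3/D\le\delta$.

The domain has dimension $n_0=p\,2^{(\ell-1)\nu}\le(\log K)^{C(\delta)}$, and the target has dimension $D2^\nu n_0$. For $n\ge n_0$, take $\lceil n/n_0\rceil$ copies and restrict. This gives $L=D2^{\nu+1}$.
\end{proof}

With this proposition in place of Lemma \ref{orth}, the proofs of Theorems \ref{confine} and \ref{main} go through with larger values of $M$ and $C(d,\epsilon)$, still independent of $K$. The unitaries $U$ were used only in the analysis. Hence, for fixed $d$ and $\epsilon$, each subspace $W_i$ can be computed from its index deterministically, in a number of operations polynomial in $N$.

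Theorem \ref{confine} applies to other relations as well. In \cite{CRSV}, a \emph{qubit} is a pair of anticommuting self-adjoint unitaries. It is shown there that $K$ qubits whose mutual commutators have norm at most $\epsilon$ fit into dimension $K^{O(1/\epsilon^2)}$. If we exclude one small subspace, the same for all pairs, the dimension drops exponentially.

\begin{corollary}
Let $0<\epsilon\le1/2$ and $K\ge8$. For some $N\le(\log K)^{C(\epsilon)}$ there are qubits $(X_i^x,X_i^z)$, $1\le i\le K$, on $\CC^N$ and a projection $P$ of rank at least $(1-\epsilon)N$ such that
\[
\big\|[X_i^a,X_j^b]\,P\big\|\le\epsilon\qquad\text{for all }i\ne j\text{ and }a,b\in\{x,z\}.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{confine} with $\delta=\epsilon/6$ and $\beta=\epsilon$. Take one copy of $\CC^2$ for each label and one for $\emptyset$. Put $X_i^a=\sum_cQ^i_c\otimes\sigma^a_c$, and let $P$ project onto the kernel of $(I-\Omega)\otimes I$. Replacing $Q^j$ by $\hat Q^j$ changes the commutator by at most $4\delta$ and turns it into $\hat Z_jZ_i\otimes[\sigma^a_\emptyset,\sigma^b_\emptyset]$. Since $\|(Z_i\otimes I)P\|\le\|Z_i\Omega\|\le\delta$, the total is at most $6\delta$.
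\end{proof}

Several points remain unsettled. We have not determined the best exponent $c_1$ in Corollary \ref{threshold}, and we have located the threshold for $\rho$ exactly only when $1/\lambda$ is an integer. Also, our fusion frames are not nearly tight in operator norm. Indeed, for a unit vector $\xi\in\ker\Omega$ we have $\|P_i(\xi,0,\ldots,0)\|^2=\sqrt\lambda$ for every $i$.

\begin{problem}
Fix $d\ge2$. Are there, for every $\epsilon>0$, superpolynomially many $\epsilon$-nearly equi-isoclinic subspaces of dimension exactly $N/d$ which form a tight fusion frame for $\CC^N$?
\end{problem}

\end{document}
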